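\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}

\title{The Sharp Asymptotic Iteration Complexity of Constant-Coefficient Linear First-Order Methods on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the Drori--Teboulle minimax problem from one constant stepsize to all
methods of the form
\[
  x_n=x_0-\sum_{j<n}h_{n-j}\nabla f(x_j),
\]
and solve it asymptotically. The real coefficients $h_t$ may have any signs and
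unlimited memory, and may depend on the horizon $N$. Accuracy is required at every
iterate $x_n$ with $n\ge N$. Over convex $1$-smooth functions in all dimensions,
with $\|x_0-x_\star\|\le1$, the minimax objective gap is
\[
  \Bigl(\frac14+o(1)\Bigr)\frac{\log^2N}{N^2}.
\]
The triple momentum method, applied to a quadratic regularization, attains this
value. Thus no method of this class can remove the logarithmic loss of
regularization or improve its constant. For strongly convex functions with
condition number $\kappa\to\infty$, we show that the same class needs
$(\frac12+o(1))\sqrt{(1-\varepsilon)\kappa}\,\log\kappa$ iterations to reduce the
distance to the minimizer permanently by a fixed factor $\varepsilon\in(0,1)$, and
that this many suffice. With time-varying coefficients, $O(\sqrt\kappa)$ iterations
suffice.
\end{abstract}

\section{Introduction}

Suppose that $f:\R^p\to\R$ is convex and $1$-smooth, with minimizer $x_\star$ and
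minimum $f_\star$. A real sequence $h=(h_t)_{t\ge1}$, called a \emph{kernel},
defines the method
\begin{equation}
  x_n=x_0-\sum_{j=0}^{n-1}h_{n-j}\nabla f(x_j),\qquad n\ge1.
  \label{eq:method}
\end{equation}
The weight of a gradient depends only on its age. Constant-step gradient descent
has $h_t\equiv\alpha$. More generally, consider a linear recursion
$\xi_{n+1}=A\xi_n+B\nabla f(x_n)$, $x_n=C\xi_n$ that acts identically on all
coordinates, as in Lessard, Recht, and Packard~\cite{lrp}. If it starts at rest,
meaning $A\xi_0=\xi_0$, it has kernel $h_t=-CA^{t-1}B$. This covers the heavy-ball,
Nesterov, and triple momentum methods with constant parameters, with or without a
regularization term centered at $x_0$. Define
\[
  \mathcal W_n(h)=\sup\bigl\{f(x_n)-f_\star:\ \|x_0-x_\star\|\le1\bigr\},
  \qquad
  \mathcal S_N(h)=\sup_{n\ge N}\mathcal W_n(h),
\]
where the first supremum runs over all such $f$ in all dimensions.

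Drori and Teboulle~\cite{dt} asked for the best constant kernel at a given horizon.
They conjectured that it equalizes the errors on a Huber function and a quadratic.
Kim~\cite{kim} proved this, and Zhang~\cite{zhang} obtained it for $N\ge3$ by
constructing the low-rank certificate predicted by Grimmer, Shu, and
Wang~\cite{gsw}. The value is $(1+o(1))/(8N)$. The optimal step decreases $f$
monotonically, so the value is the same for $\mathcal W_N$ and $\mathcal S_N$.
Our starting point is the formulation in~\cite{zhang}, which minimizes over every
real step. We minimize over every real kernel.

\begin{theorem}[Minimax value over all real kernels]
\label{thm:main}
As $N\to\infty$,
\[
  \inf_h\mathcal S_N(h)=\Bigl(\frac14+o(1)\Bigr)\frac{\log^2N}{N^2}.
\]
This value is attained asymptotically by the kernels with
\begin{equation}
  1+\sum_{t\ge1}h_tz^t=\frac{1+\rho z}{(1-\rho z)(1-\rho^2z)}
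  \label{eq:best}
\end{equation}
and $\rho=1-\log N/N$.
\end{theorem}

Equivalently, the best kernel reaches and keeps accuracy $\epsilon$ after
$(\frac14+o(1))\epsilon^{-1/2}\log(1/\epsilon)$ iterations. The same obstruction
appears under strong convexity. Let $\mathcal N(\kappa,\varepsilon)$ be the least
$N$ for which some kernel guarantees
$\|x_n-x_\star\|\le\varepsilon\|x_0-x_\star\|$ for all $n\ge N$, on every
$1$-smooth, $\kappa^{-1}$-strongly convex function and from every starting point.

\begin{theorem}[Length of the transient]
\label{thm:strong}
For each fixed $\varepsilon\in(0,1)$, as $\kappa\to\infty$,
\[
  \mathcal N(\kappa,\varepsilon)
  =\Bigl(\frac12+o(1)\Bigr)\sqrt{(1-\varepsilon)\kappa}\,\log\kappa .
\]
\end{theorem}

Nesterov's method with varying momentum~\cite{nesterov} has gap $O(n^{-2})$, and
hence achieves a fixed reduction in distance after $O(\sqrt\kappa)$ iterations.
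The logarithms in both theorems are therefore caused by time-invariance, and no
oracle lower bound can detect them.

Adding a small quadratic term and running a strongly convex solver is a classical
device, and its analysis loses a logarithm. Allen-Zhu and Hazan~\cite{azh} remove
that loss by changing the regularization during the run. The kernel
\eqref{eq:best} is the classical device applied to the triple momentum method of
Van Scoy, Freeman, and Lynch~\cite{tmm}. We claim no novelty for the method. The
new content of the two theorems is in their lower bounds.

The closest earlier lower bound is due to Arjevani and Shamir~\cite{as}. They rule
out polynomial acceleration for stationary finite-memory methods whose coefficients
depend only on the smoothness constant. Their definition of iteration complexity,
like ours, requires accuracy from some index onward. Their result does not cover
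coefficients tuned to the horizon, which do accelerate. Yarotsky~\cite{yarotsky}
shows that infinite memory gives stationary methods additional power on quadratics.
Drori and Taylor~\cite{drori-taylor} prove that the asymptotic linear rate of
triple momentum is optimal among all first-order methods. That rate does not
determine the transient, which Mohammadi, Samuelson, and Jovanovi\'c~\cite{msj}
study for particular momentum methods. Other recent lower bounds concern specific
recursions, namely gradient descent with a stepsize
schedule~\cite{ma-chen,jeong-hong} and the heavy-ball method~\cite{gtd,ma-zhang}.

\paragraph{Relation to the constant-step problem.}
The optimum again balances two obstructions. Write $T$ for the total weight that a
tuned kernel gives to the gradients. A Huber function forces an error of about
$1/(4T)$. The role of the quadratic is taken by a high-dimensional function that
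forces an error of about $e^{-2N/\sqrt T}$. The two agree when
$\sqrt T\sim N/\log N$. The difficulty is to produce the second obstruction for a
kernel about which nothing is assumed.

\paragraph{Scope.}
Errors are measured at the points $x_n$ where gradients are evaluated, and
\eqref{eq:method} is in force from the first step. The lower bounds use the
guarantee at indices beyond $N$. We do not determine $\inf_h\mathcal W_N(h)$, where
accuracy is demanded at the single index $N$.

\paragraph{Plan of the proof.}
The lower bound is an argument by contradiction with the following steps:
\[
\begin{array}{c}
\text{accuracy from iteration $N$ on, with total weight above }
  (N/\log N)^2\text{ by a fixed factor}\\
\Downarrow\\
h_t\gtrsim t\ \text{ for }t\lesssim N/\log N\quad(\text{Section \ref{sec:early}})\\
\Downarrow\\
h_1+\dots+h_n\text{ is nearly constant after a small fraction of the run}
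  \quad(\text{Section \ref{sec:sums}})\\
\Downarrow\\
\text{a function on which $x_N$ is inaccurate}\quad(\text{Section \ref{sec:hard}}).
\end{array}
\]
Section~\ref{sec:minimax} proves the upper bound and deduces both theorems.

\section{The kernel system}
\label{sec:system}

Put $h_0=1$ and
\[
  g_n=\nabla f(x_n),\qquad y_n=x_n-g_n,\qquad
  H(z)=\sum_{t\ge0}h_tz^t,\qquad T_n=\sum_{t=0}^nh_t .
\]
Then \eqref{eq:method} reads
\begin{equation}
  y_n=x_0-\sum_{j=0}^nh_{n-j}g_j .
  \label{eq:y}
\end{equation}
We write $[z^n]F$ for the $n$th coefficient of a power series and $\D$ for the
open unit disc.

\subsection{Instances in proximal form}

An \emph{instance} is a convex $1$-smooth $f$, a minimizer $x_\star$, and a
starting point with $\|x_0-x_\star\|\le1$. We allow $f$ to be defined on a Hilbert
space. This does not change any worst-case value, since restricting $f$ to the
span of $x_0,x_\star,g_0,\dots,g_n$ preserves the first $n$ steps.

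Our hard functions are Moreau envelopes
$f(x)=\min_y\{\phi(y)+\frac12\|x-y\|^2\}$ of closed proper convex functions $\phi$
with minimum zero. Such an $f$ is convex and $1$-smooth, has the same minimizers
and minimum as $\phi$, and satisfies $x-\nabla f(x)=\prox_\phi(x)$; see~\cite{bc}.
Consequently
\begin{equation}
  g_n\in\partial\phi(y_n),\qquad \phi(y_n)\le f(x_n),\qquad
  \|y_n-x_\star\|\le\|x_n-x_\star\|.
  \label{eq:prox}
\end{equation}
The proximal map is single-valued. Hence any finite sequence $(y_n,g_n)$ satisfying
\eqref{eq:y} and $g_n\in\partial\phi(y_n)$ is the beginning of the actual
trajectory. We write $\iota\{\cdot\}$ for the convex indicator of a constraint and
call a linear constraint a \emph{wall}.

\begin{lemma}[Wall multiplier]
\label{lem:wall}
Let $\psi$ be closed and convex, with $\ip ay<d$ at some point of its domain. Put
$\phi=\psi+\iota\{\ip a\cdot\le d\}$ and $y=\prox_\phi(x)$. Then
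$x-y\in\partial\psi(y)+\gamma a$ for some $\gamma\ge0$, and every such $\gamma$
satisfies
\[
  \gamma\|a\|^2\ge\ip a{\prox_\psi(x)}-d .
\]
\end{lemma}

\begin{proof}
The inclusion is the subdifferential sum rule. It says that
$y=\prox_\psi(x-\gamma a)$, so $\|y-\prox_\psi(x)\|\le\gamma\|a\|$ by
nonexpansiveness. Now use $\ip ay\le d$.
\end{proof}

\subsection{Settled kernels}

For $N\ge3$ set
\[
  \zeta=\frac{\log N}{N},\qquad z_N=1-\frac1{N\log^3N}.
\]
A kernel is \emph{settled at $N$} if, for every instance and every $n\ge N$,
\begin{equation}
  f(x_n)-f_\star\le\zeta^2\qquad\text{or}\qquad\|x_n-x_\star\|\le3 .
  \label{eq:settled}
\end{equation}
The two alternatives let us prove both theorems together. Either one bounds
$\|g_n\|$, so a settled kernel has bounded gradients on each instance.

We use the Herglotz theorem~\cite{duren}. If $F$ is analytic on $\D$ with
$\re F>0$ and $F(0)=1$, then there is a probability measure $\nu$ on the unit
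circle such that
\begin{equation}
  \re F(z)=\int\frac{1-|z|^2}{|\omega-z|^2}\,d\nu(\omega),\qquad
  [z^j]F=2\int\bar\omega^{\,j}\,d\nu(\omega)\quad(j\ge1).
  \label{eq:herglotz}
\end{equation}

\begin{lemma}[Coefficient bounds]
\label{lem:coeff}
Let $h$ be settled at some $N$. Then $H$ converges on $\D$ and $H=P^2$, where $P$
is analytic with real coefficients, $P(0)=1$, and $\re P>0$. For $\lambda\ge0$ the
numbers
\[
  q_t(\lambda)=[z^t]\frac{H}{1+\lambda H}
\]
satisfy $0<q_0\le1$ and $|q_t|\le4t$ for $t\ge1$. In particular $|h_t|\le4t$ for
$t\ge1$.
\end{lemma}

\begin{proof}
Run the method on $sx^2/2$ from $x_0=1$, where $0<s\le1$. The iterates are bounded,
so $X_s(z)=\sum_nx_nz^n$ is analytic on $\D$. As formal series,
\[
  (1-z)X_s(z)\bigl(1+s(H(z)-1)\bigr)=1 .
\]
The case $s=1$ shows that $H$ is the Taylor series of a meromorphic function on
$\D$. The identities then show that this function omits every value $1-1/s$, that
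is, the ray $(-\infty,0]$. Near a pole it would take all values of large modulus,
so there are no poles. Let $P$ be its principal square root. By
\eqref{eq:herglotz}, the coefficients of $P$ are at most $2$ in modulus. Hence
$|h_t|\le4+4(t-1)$ for $t\ge1$. The function $(1+\lambda)/(\lambda+1/H)$ also omits
$(-\infty,0]$ and equals $1$ at the origin, so the same bound applies to it.
\end{proof}

We record two consequences. First,
\begin{equation}
  \sum_{t\le n}|h_t|\le2(n+1)^2,\qquad
  \bigl|[z^n]H^j\bigr|\le4(n+1)\bigl(2(n+1)^2\bigr)^{j-1}\quad(j\ge1).
  \label{eq:powers}
\end{equation}
Second, expanding the geometric series modulo $z^{n+1}$ gives
\begin{equation}
  q_n(\lambda)=\sum_{j\ge1}(-\lambda)^{j-1}[z^n]H^j
  \qquad\text{if }2\lambda(n+1)^2<1 .
  \label{eq:neumann}
\end{equation}

\section{The reduced problem}
\label{sec:reduced}

The number $H(z_N)$ is our measure of the total weight of the kernel. Both lower
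bounds reduce to the following statement about it.

\begin{theorem}[Gain bound]
\label{thm:gain}
For every $\theta\in(0,1)$ there is $N_0$ such that, for $N\ge N_0$, every kernel
settled at $N$ satisfies $H(z_N)\le(\theta\zeta)^{-2}$.
\end{theorem}

The proof occupies Sections~\ref{sec:early}--\ref{sec:hard}. In those sections we
fix $\theta$ and assume, for a contradiction, that $N$ is large and
\begin{equation}
  h\text{ is settled at }N,\qquad H(z_N)>(\theta\zeta)^{-2}.
  \label{eq:standing}
\end{equation}
We also fix $\delta\in(0,1)$ with $(1+\delta)^5\theta<1$. Implied constants, $o(1)$
terms, and the meaning of ``large'' depend only on $\theta$, and on an integer $k$
where one appears. They never depend on $h$.

Two instances use the Dirichlet energy $\mathcal E(v)=\frac12\int|v'|^2$ on
$L^2(\R)$, equal to $+\infty$ outside $W^{1,2}$. It is a continuous version of the
usual tridiagonal hard quadratic. It is closed and convex, and its subdifferential
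is $-v''$ with domain $W^{2,2}$. For $\ell>0$ define the unit vector
\[
  \eta_\ell(s)=\sqrt{2/\ell}\;e^{s/\ell}\,\mathbf 1_{s<0}\in L^2(\R).
\]

\section{Positivity of the early coefficients}
\label{sec:early}

The first step shows that more than half of the Herglotz measure of $P$ lies near
$1$. A wall sends a pulse along the real line. Because $H(z_N)$ is large, the pulse
is still visible far away. If the measure had little mass near $1$, the pulse would
travel slowly and arrive there only after iteration $N$.

\begin{lemma}[Mass near one]
\label{lem:mass}
There is $b\in(0,1)$ with $1-b\asymp\zeta$ such that
\[
  M:=\frac{1-b}{1+b}\,P(b)>\frac{1+\delta}2 .
\]
\end{lemma}

\begin{proof}
Put $\Theta=1/P$. Then $\re\Theta>0$, and $0<\Theta(z_N)<\theta\zeta$ by
\eqref{eq:standing}. Set
\[
  \ell=\frac1\zeta,\quad \beta=(1+\delta)^5N,\quad J=\lceil\log N\rceil,\quad
  D=\Bigl\lfloor\frac{\delta N}J\Bigr\rfloor,\quad r=\frac{2e^2}D,\quad
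  b=1-\frac{2r}\delta .
\]

\emph{The pulse.} On $\R\times L^2(\R)$ take
\[
  \phi(u,v)=\mathcal E(v)+\iota\{u+\ip{\eta_\ell}v\ge1\},\qquad
  x_0=0,\qquad x_\star=(1,0).
\]
Write $y_n=(u_n,v_n)$. By Lemma~\ref{lem:wall},
$g_n=(-\gamma_n,\,-v_n''-\gamma_n\eta_\ell)$ with $\gamma_n\ge0$ and
$\gamma_0\ge\frac12$. The gradients are bounded, and so $\|v_n\|=O(n^2)$. Thus
$\Gamma(z)=\sum\gamma_nz^n$ and $V=\sum v_nz^n$ converge for $z\in\D$, the latter
in $W^{2,2}$. Equation \eqref{eq:y} becomes $\Theta^2V-V''=\Gamma\eta_\ell$. Its
Green function is $e^{-\Theta|s|}/(2\Theta)$, so
\[
  -V'(s)=\Gamma\sqrt{\ell/2}\;\frac{e^{-\Theta s}}{1+\ell\Theta},\qquad s>0 .
\]
Let $\chi(s)=\ell^{-5/2}(s-\beta)_+e^{-(s-\beta)/\ell}$. It has
$\|\chi\|=\zeta/2$ and $\|\chi'\|=\zeta^2/2$. Put
$\xi_n=-\ip\chi{v_n'}=\ip{\chi'}{v_n}$. By \eqref{eq:prox}, each alternative in
\eqref{eq:settled} gives $|\xi_n|\le2\zeta^2$ for $n\ge N$. Therefore
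\begin{equation}
  \sum_{n\ge N}|\xi_n|z_N^n\le\frac{2\log^5N}N .
  \label{eq:late}
\end{equation}
On the other hand,
\begin{equation}
  \Xi(z):=\sum_n\xi_nz^n
  =\frac{\Gamma(z)\,e^{-\beta\Theta(z)}}{\sqrt2\,(1+\ell\Theta(z))^3},
  \qquad
  \Xi(z_N)\ge\frac{\Gamma(z_N)}{12}\,N^{-(1+\delta)^5\theta}.
  \label{eq:total}
\end{equation}
Since $\gamma_n\ge0$, the function $F(z)=\Xi(z_Nz)$ satisfies
\begin{equation}
  |F(z)|\le\Gamma(z_N)\,e^{-\beta\re\Theta(z_Nz)},\qquad|z|\le1 .
  \label{eq:Fbound}
\end{equation}

\emph{The delay.} Suppose that $2M\le1+\delta$. For $|\omega|=1$ we have
$|\omega-b|^2=(1-b)^2+b|\omega-1|^2$. Hence $|1-z|\le2r=\delta(1-b)$ implies
$|\omega-z|\le(b^{-1/2}+\delta)|\omega-b|$. For such $z\in\D$, formula
\eqref{eq:herglotz} applied to $\Theta$ gives
\[
  \re\Theta(z)\ge\frac{1-|z|^2}{(b^{-1/2}+\delta)^2}\cdot\frac{\Theta(b)}{1-b^2}
  \ge\frac{1-|z|^2}{4M(b^{-1/2}+\delta)^2}
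  \ge\frac{1-o(1)}{(1+\delta)^3}\log\frac1{|z|}.
\]
Let $\mathcal C$ be the boundary of $\{z\in\D:|z-1|>r\}$. We claim that
\begin{equation}
  |F(z)|\le\Gamma(z_N)\,|z|^{(1+\delta)N+1},\qquad z\in\mathcal C .
  \label{eq:contour}
\end{equation}
On the unit circle this follows from \eqref{eq:Fbound}. On the arc $|z-1|=r$ we
have $|1-z_Nz|\le2r$, so the lower bound on $\re\Theta$ applies at $z_Nz$. Since
$|z_Nz|\le|z|$, it gives the exponent $(1-o(1))(1+\delta)^2N$ in
\eqref{eq:Fbound}, which is enough.

Let $Z$ be a sum of $J$ independent uniform variables on $\{0,\dots,D-1\}$. For
$z\in\mathcal C$,
\[
  |\mathbb E z^{-Z}|\le\Bigl(\frac{2|z|^{-D}}{Dr}\Bigr)^J\le N^{-2}|z|^{-\delta N}.
\]
The contour has length at most $4\pi$. Cauchy's formula and \eqref{eq:contour}
yield
\[
  \Bigl|\mathbb E\sum_{n\le N+Z}\xi_nz_N^n\Bigr|
  =\Bigl|\frac1{2\pi i}\oint_{\mathcal C}
     \frac{F(z)\,\mathbb Ez^{-Z}}{(1-z)z^{N+1}}\,dz\Bigr|
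  \le\frac{2\Gamma(z_N)}{rN^2}\le\frac{\Gamma(z_N)}N .
\]
Adding \eqref{eq:late} and using $\Gamma(z_N)\ge\frac12$, we get
$\Xi(z_N)\le\Gamma(z_N)N^{-1+o(1)}$. This contradicts \eqref{eq:total}, because
$(1+\delta)^5\theta<1$.
\end{proof}

\begin{proposition}[Early positivity]
\label{prop:early}
There is an integer $t_1\asymp1/\zeta$ such that $h_t\ge\delta^2(t+1)/4$ for
$0\le t\le t_1$.
\end{proposition}

\begin{proof}
Let $\nu$ be the Herglotz measure of $P$, so that
$M=\int(1-b)^2|\omega-b|^{-2}\,d\nu$. Consider the arc
$|\omega-1|\le4(1-b)/\sqrt\delta$. The integrand is at most $1$ on this arc and at
most $\delta/4$ off it. By Lemma~\ref{lem:mass} the arc has measure at least
$\frac12+\frac\delta4$.

Put $t_1=\lfloor\delta^{3/2}/(16(1-b))\rfloor$. For $1\le j\le t_1$ we have
$\re\omega^j\ge1-\delta/4$ on the arc, and $\re\omega^j\ge-1$ elsewhere. Thus
$[z^j]P=2\int\re\omega^j\,d\nu\ge\delta/2$. The same bound holds for $j=0$.
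Squaring $P$ gives the result.
\end{proof}

\section{Stabilization of the cumulative sums}
\label{sec:sums}

The wall in the last section may act many times. We now build a wall that acts
only at time zero during the run. This lets us test the coefficients
$q_n(\lambda)$ one by one. Put $\bar N=\lceil N\log^5N\rceil$.

\begin{lemma}[No return]
\label{lem:return}
For $1\le n<\bar N$,
\[
  [z^n]\frac1{(1-z)(1+P)}\le\frac12-\frac\delta4 .
\]
\end{lemma}

\begin{proof}
The function $\Omega=(P-1)/(P+1)$ maps $\D$ into $\D$ and vanishes at $0$. With $b$
from Lemma~\ref{lem:mass}, let
\[
  K(z)=\frac{1-\Omega(b)\Omega(z)}{1-bz}=\sum_nK_nz^n,\qquad K_0=1 .
\]
Parseval's identity and the Poisson formula at $b$ give
\[
  \sum_nK_n^2\le\frac{1-2\Omega(b)^2+\Omega(b)^2}{1-b^2}
  \le\frac4{P(b)(1-b^2)}=\frac4{M(1+b)^2}\le\frac2{1+\delta}+o(1).
\]
Hence $K_n^2\le1-\delta$ for $n\ge1$. Next,
\[
  \frac2{(1-z)(1+P)}=\frac{1-\Omega}{1-z}
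  =K+(1-b)\frac{zK}{1-z}-(1-\Omega(b))\frac{\Omega}{1-z}.
\]
Both $1-b$ and $1-\Omega(b)=2/(1+P(b))$ are $O(\zeta)$. The coefficients of $K$
and $\Omega$ have bounded $\ell^2$ norm. By Cauchy--Schwarz, the last two terms
contribute $O(\zeta\sqrt n)=o(1)$ to the $n$th coefficient. Finally,
$\sqrt{1-\delta}<1-\delta/2$.
\end{proof}

\begin{lemma}[Isolated impulse]
\label{lem:impulse}
For $\lambda>0$ and $N\le n<\bar N$,
\[
  |q_n(\lambda)|\le\frac{36\sqrt{\bar N}}\delta
  \max\Bigl\{3,\ \zeta\sqrt{2/\lambda}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\eta=\eta_1$, $a=\bar N^{-1/2}$, $\gamma=\delta/36$, and
$d=(1-\gamma)/2-a^2\gamma q_0(\lambda)>0$. On $\R\times L^2(\R)$ take
\[
  \phi(u,v)=\frac\lambda2u^2+\mathcal E(v)+\iota\{au+\ip\eta v\le d\},\qquad
  x_0=(0,\eta),\qquad x_\star=0 .
\]
Define $y_n=(u_n,v_n)$ by solving the linear recursion \eqref{eq:y} with
\[
  g_n=(\lambda u_n,-v_n'')+\gamma(a,\eta)\mathbf 1_{n=0}.
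\]
Then $u_n=-a\gamma q_n(\lambda)$. In Fourier variables $\eta$ has spectral density
$1/(\pi(1+s^2))$, and
\[
  \int_\R\frac{ds}{\pi(1+s^2)(1+P^2s^2)}=\frac1{1+P}.
\]
It follows that
\[
  \ip\eta{v_n}=[z^n]\Bigl(\frac1{(1-z)(1+P)}-\gamma\frac{P^2}{1+P}\Bigr).
\]
At $n=0$ the constraint holds with equality. For $n\ge1$, the $n$th coefficient of
$P^2/(1+P)=P-1+1/(1+P)$ is at most $3$ in modulus. Lemmas~\ref{lem:coeff}
and~\ref{lem:return} therefore give, for $1\le n<\bar N$,
\[
  au_n+\ip\eta{v_n}\le4\gamma+\frac12-\frac\delta4+3\gamma=\frac12-2\gamma\le d .
\]
So $g_n\in\partial\phi(y_n)$ for all $n<\bar N$, and we have computed the actual
trajectory. For $N\le n<\bar N$, \eqref{eq:settled} gives
$\lambda u_n^2/2\le\zeta^2$ or $|u_n|\le3$.
\end{proof}

By \eqref{eq:neumann}, this lemma says that every fixed power $H^k$ is close to a
polynomial of degree less than $N$. We deduce that $H$ behaves like a polynomial of
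degree about $N/k$.

\begin{proposition}[Stable cumulative sums]
\label{prop:sums}
Fix an integer $k\ge3$. Uniformly for $2N/k\le n\le N$,
\[
  T_n=H(z_N)+o(\zeta^{-2}).
\]
\end{proposition}

\begin{proof}
Put $\sigma=N^{-1/(4k)}$. Fix $n$ with $N\le n<\bar N$ and let
$A_j=\bar N^{1-2j}[z^n]H^j$. By \eqref{eq:powers} and \eqref{eq:neumann},
$|A_j|\le2^{j+1}$ and
\[
  \bar N^{-1}q_n(s/\bar N^2)=\sum_{j\ge1}A_j(-s)^{j-1},\qquad0<s<\tfrac12 .
\]
Lemma~\ref{lem:impulse} bounds the left side by $N^{-1/2+o(1)}s^{-1/2}$. At
$s=\sigma,2\sigma,\dots,k\sigma$ this is at most $\sigma^k$, and the terms with
$j>k$ sum to $O(\sigma^k)$. Thus the polynomial
$\sum_{j\le k}A_j(-\sigma x)^{j-1}$ is $O(\sigma^k)$ at $x=1,\dots,k$. By Lagrange
interpolation so are its coefficients. Hence
\begin{equation}
  [z^n]H^j=O(\sigma\bar N^{2j-1}),\qquad1\le j\le k,\quad N\le n<\bar N .
  \label{eq:small}
\end{equation}

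Let $G=\sum_{t<N}h_tz^t$. We have $H^k-G^k=(H-G)\sum_{i<k}H^iG^{k-1-i}$. By
\eqref{eq:powers} and the case $j=1$ of \eqref{eq:small}, its coefficients of
degree less than $\bar N$ are $O(\sigma\bar N^{2k-1})$. The polynomial $G^k$ has
degree less than $kN<\bar N$. By the case $j=k$, all its coefficients of degree at
least $N$ obey the same bound.

Define $R>1$ by $R^{kN}=1/\sigma$. On the circle $|z|=R$,
\[
  |G(z)|^k\le(2N^2)^kR^N+O(\sigma\bar N^{2k})R^{kN},
  \qquad\text{so}\qquad|G(z)|=O(\bar N^2R^{N/k}).
\]
For $2N/k\le n<N$ it follows that
\[
  G(1)-T_n=\frac1{2\pi i}\oint_{|z|=R}\frac{G(z)\,dz}{(z-1)z^{n+1}}
  =O\bigl(\bar N^2\sigma^{1/k^2}\log N\bigr)=o(\zeta^{-2}).
\]
For $n=N$ we have $T_N-G(1)=h_N=O(N)$. It remains to compare $G(1)$ with $H(z_N)$:
\[
  |H(z_N)-G(1)|\le2N^2(1-z_N^N)+O(\sigma\bar N^2)+\sum_{t\ge\bar N}4tz_N^t .
\]
The right side is $o(\zeta^{-2})$, since $1-z_N^N\le\log^{-3}N$ and
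$z_N^{\bar N}\le e^{-\log^2N}$.
\end{proof}

\section{Completion of the hard function}
\label{sec:hard}

The hard function has two parts. The first keeps the error large until the sums
$T_n$ have stabilized. It decays at a nonsharp rate, but is used only for a small
fraction of the run. The second part decays at the sharp rate.

\subsection{A relay of walls}

We pass the initial overshoot from each coordinate to a fresh one. A similar use of
fresh coordinates appears in lower bounds for stepsize schedules~\cite{ma-chen}.

\begin{lemma}[Relay]
\label{lem:relay}
There is $C_1=C_1(\theta)$ with the following property. For each $n_0\le N$ there
are a closed convex $\psi\ge0$ on a Euclidean space, with $\psi(0)=0$, and a unit
starting vector, whose trajectory $y_n=u_n$ satisfies
\[
  \psi(u_n)\ge\Lambda(n+1)^2\quad(0\le n\le n_0),\qquad
  \Lambda=\frac{e^{-C_1\zeta n_0}}{C_1N^2}.
\]
\end{lemma}

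\begin{proof}
Put $c=\delta^2/8$ and $\lambda=c/(16(t_1+1)^2)$, and write $q_t=q_t(\lambda)$. By
\eqref{eq:powers} and \eqref{eq:neumann}, $|q_t-h_t|\le c(t+1)$ for $t\le t_1$.
Proposition~\ref{prop:early} and Lemma~\ref{lem:coeff} give
\begin{equation}
  c(t+1)\le q_t\le4(t+1),\qquad0\le t\le t_1 .
  \label{eq:qpos}
\end{equation}
Let $L=\lfloor t_1/2\rfloor$ and $L_0=\lfloor cL/8\rfloor$. Both are of order
$1/\zeta$. For gaps $d_1=0$ and $d_2,d_3,\ldots\ge0$ to be chosen, define
\[
  \psi_i(u^0,\dots,u^i)=\sum_{l=1}^i
  \Bigl(\frac\lambda2(u^l)^2+\iota\{u^{l-1}-u^l\le d_l\}\Bigr),
\]
and start from $(1,0,\dots,0)$. The wall normals are independent, so wall $l$ has a
unique multiplier $\gamma^l_n\ge0$ at time $n$. With $\gamma^{i+1}=0$, equation
\eqref{eq:y} gives the convolution formula
\begin{equation}
  u^l=q*(\gamma^l-\gamma^{l+1}),\qquad1\le l\le i .
  \label{eq:relay}
\end{equation}

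We choose the gaps inductively, together with times $0=j_1<j_2<\cdots$, so that
$L_0\le j_{i+1}-j_i\le L$ and
\[
  \gamma^i_n=0\quad(n<j_i),\qquad
  \gamma^i_{j_i}\ge\alpha_i:=\tfrac12(c/4)^{i-1}.
\]
For $i=1$ this is Lemma~\ref{lem:wall}. Given $\psi_i$, let $U(t)=u^i_{j_i+t}$ on
its trajectory, and let $V(t)=\sum_{s=0}^t(t-s+1)\gamma^i_{j_i+s}$. Then
$cV\le U\le4V$ on $[0,L]$ by \eqref{eq:qpos}. The ratio $V(t)/(t+1)$ is
nondecreasing and at least $\alpha_i$. Consequently
\[
  U(L)-\max_{t<L_0}U(t)\ge\Bigl(c-\frac{4L_0}{L+1}\Bigr)V(L)
  \ge\frac c2\,\alpha_i(L+1).
\]
So some $t\in[L_0,L]$ has $U(t)-\max_{s<t}U(s)\ge c\alpha_i/2$. Set
$j_{i+1}=j_i+t$ and $d_{i+1}=\max_{s<t}U(s)$. The old trajectory, extended by
$u^{i+1}=0$, respects the new wall before time $j_{i+1}$. It is therefore
unchanged before that time. At time $j_{i+1}$, Lemma~\ref{lem:wall} gives a
multiplier of at least $c\alpha_i/4$. This completes the induction.

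Take $I=\lfloor n_0/L_0\rfloor+2$ and $\psi=\psi_I$. Every $n\le n_0$ lies in
$[j_i,j_{i+1})$ for some $i<I$. If $i=1$, then $u^1_n\ge c\alpha_1(n+1)$. If
$i\ge2$, then $L_0\le n-j_{i-1}\le t_1$, and \eqref{eq:qpos}--\eqref{eq:relay} give
\[
  u^{i-1}_n+u^i_n=(q*\gamma^{i-1})_n\ge c\alpha_{i-1}L_0 .
\]
In both cases
\[
  \psi(u_n)\ge\frac\lambda4c^2\alpha_I^2\min\{n+1,L_0\}^2
  \ge\frac{\lambda L_0^2c^2\alpha_I^2}{4(N+1)^2}\,(n+1)^2 .
\]
The lemma follows because $\lambda L_0^2\asymp1$ and $I=O(\zeta n_0+1)$.
\end{proof}

\subsection{The terminal chain}

The next construction adapts the exact lower-bound instance of Drori and
Taylor~\cite{drori-taylor}. We center it at the starting point and attach it to the
relay. While the relay is active, it moves the iterate away from this center.

\begin{lemma}[Terminal chain]
\label{lem:chain}
Let $\psi$, $n_0<N$, and $\Lambda$ be as in Lemma~\ref{lem:relay}. Suppose that
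$\rho\in(0,1)$ and $T_n>(1-\rho)^{-2}$ for $n_0<n\le N$. Then some instance has
\[
  f(x_N)-f_\star\ge\frac\Lambda4\,T_N\rho^{2N+3},\qquad
  \|x_N-x_\star\|\ge\frac{\sqrt\Lambda}2\,T_N\rho^{N+1}.
\]
\end{lemma}

\begin{proof}
Choose vectors $\mathbf r_0,\dots,\mathbf r_{N+1}$ with
$\ip{\mathbf r_i}{\mathbf r_j}=\frac\Lambda4\rho^{2\max\{i,j\}}$, for instance tail
sums of orthogonal vectors. For $0\le j\le N$ put
\[
  \mathbf v_j=\frac{\mathbf r_{j+1}-\rho\,\mathbf r_j}{1-\rho},\qquad
  c_j=\frac\Lambda4\rho^{2j+1}.
\]
Direct calculation gives
\begin{equation}
\begin{gathered}
  \ip{\mathbf r_0}{\mathbf v_j}=-c_j,\qquad
  \ip{\mathbf v_i}{\mathbf v_j}=-c_j\quad(i<j),\\
  \|\mathbf v_j\|^2=\frac{2\rho}{1-\rho}\,c_j,\qquad
  \ip{\mathbf r_{N+1}}{\mathbf v_j}=\|\mathbf r_{N+1}\|^2 .
\end{gathered}
\label{eq:gram}
\end{equation}
Define
\[
  \phi(u,w)=\max\Bigl\{0,\ \psi(u)+\ip{\mathbf r_0}w,\
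  \max_{0\le j\le N}\ip{\mathbf v_j}w\Bigr\}.
\]
The origin is a minimizer. Start $u$ as in the relay and $w$ at $0$. Let $w_n$ and
$\mathbf g_n$ be the $w$-components of $y_n$ and $g_n$.

For $n\le n_0$, take $u_n$ from the relay and $w_n=-T_n\mathbf r_0$. By
\eqref{eq:powers}, the middle term of the maximum is at least
$\Lambda(n+1)^2-\frac\Lambda4|T_n|\ge\frac\Lambda4|T_n|$. It dominates the other
terms. Hence this is the actual trajectory, with $\mathbf g_n=\mathbf r_0$.

We claim that $\mathbf g_n\in\conv\{\mathbf r_0,\mathbf v_0,\dots,\mathbf v_n\}$
for every $n\le N$. Let $n>n_0$ and assume the claim at earlier times. By
\eqref{eq:y} and \eqref{eq:gram},
\[
  \ip{\mathbf v_j}{w_n}=(T_n-1)c_j-\ip{\mathbf v_j}{\mathbf g_n},\qquad j\ge n .
\]
The function $\phi(u_n,\cdot)$ is a maximum of affine functions. So $\mathbf g_n$
is a convex combination of those slopes $0,\mathbf r_0,\mathbf v_j$ that are active
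at $w_n$. In particular $\ip{\mathbf v_n}{\mathbf g_n}\le\|\mathbf v_n\|^2$, and
\begin{equation}
  \phi(y_n)\ge\ip{\mathbf v_n}{w_n}
  \ge c_n\Bigl(T_n-\frac{1+\rho}{1-\rho}\Bigr)>\rho^2c_nT_n>0 .
  \label{eq:front}
\end{equation}
Thus the slope $0$ is inactive. Suppose that the largest index $j$ for which
$\mathbf v_j$ has positive weight exceeds $n$. Then
$\ip{\mathbf v_j}{\mathbf g_n}\ge-c_j$, and so
$\phi(y_n)=\ip{\mathbf v_j}{w_n}\le c_jT_n\le\rho^2c_nT_n$. This contradicts
\eqref{eq:front} and proves the claim.

The first assertion of the lemma is \eqref{eq:front} at $n=N$. By the claim and
\eqref{eq:gram}, $\ip{\mathbf r_{N+1}}{\mathbf g_n}=\|\mathbf r_{N+1}\|^2$ for all
$n\le N$. Hence $\|w_N\|\ge T_N\|\mathbf r_{N+1}\|$, which gives the second
assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Assume \eqref{eq:standing}. Let $\theta'=(1+\theta)/2$ and choose $k\ge3$ with
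$\tau:=\theta'+C_1/k<1$. This is possible because $C_1$ does not depend on $k$.
Put $n_0=\lceil2N/k\rceil$ and $\rho=1-\theta'\zeta$. For large $N$,
Proposition~\ref{prop:sums} gives $T_n>(1-\rho)^{-2}$ on $[n_0,N]$, so
Lemma~\ref{lem:chain} applies. We have
\[
  \Lambda=N^{-2-2C_1/k+o(1)},\qquad T_N\ge N^{2-o(1)},\qquad
  \rho^N=N^{-\theta'+o(1)}.
\]
The resulting instance has $f(x_N)-f_\star\ge N^{-2\tau-o(1)}$ and
$\|x_N-x_\star\|\ge N^{1-\tau-o(1)}$. For large $N$, both alternatives in
\eqref{eq:settled} fail.
\end{proof}

\section{Certificate upper bound and minimax values}
\label{sec:minimax}

For $\rho\in(0,1)$, the kernel \eqref{eq:best} is implemented by
\begin{equation}
  x_n=x_0+\rho^2(y_{n-1}-x_0)-2\rho m_{n-1},\qquad y_n=x_n-g_n,\qquad
  m_n=\rho m_{n-1}+g_n,
  \label{eq:tmm}
\end{equation}
with $y_{-1}=x_0$ and $m_{-1}=0$. Its linear rate is known~\cite{tmm}. We include a
certificate because the powers of $1-\rho$ in front of that rate affect our leading
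constants.

\begin{proposition}[Certificate]
\label{prop:upper}
Let $f$ be convex and $1$-smooth, not necessarily bounded below. Put
$T=(1-\rho)^{-2}$, $x^\circ=\prox_{(T-1)f}(x_0)$, and
$g^\circ=\nabla f(x^\circ)$. If $\|x_0-x^\circ\|\le1$, then for $n\ge1$ the
iterates \eqref{eq:tmm} satisfy
\[
  \|x_n-x^\circ\|\le8\sqrt T\rho^n,\qquad
  f(x_n)-f(x^\circ)-\ip{g^\circ}{x_n-x^\circ}\le12\rho^{2n}.
\]
\end{proposition}

\begin{proof}
Since $x_0-x^\circ=(T-1)g^\circ$, the recursion has the equilibrium
$y^\circ=x^\circ-g^\circ$, $m^\circ=g^\circ/(1-\rho)$. Mark deviations from it by
tildes. Then
\[
  \tilde g_n=\tilde m_n-\rho\tilde m_{n-1},\qquad
  \tilde y_n-\rho^2\tilde y_{n-1}=-(\tilde m_n+\rho\tilde m_{n-1}).
\]
Let $\tilde f(x)=f(x)-f(x^\circ)-\ip{g^\circ}{x-x^\circ}$ and
$\varphi_n=\tilde f(x_n)-\frac12\|\tilde g_n\|^2$. The smooth-convex interpolation
inequality~\cite{thg} states that
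\[
  \tilde f(x)\ge\tilde f(x')+\ip{\nabla\tilde f(x')}{x-x'}
  +\tfrac12\|\nabla\tilde f(x)-\nabla\tilde f(x')\|^2 .
\]
Applied to the pairs $(x_n,x^\circ)$, $(x^\circ,x_n)$, and $(x_{n-1},x_n)$, it gives
\[
  \varphi_n\ge0,\qquad\varphi_n\le\ip{\tilde g_n}{\tilde y_n},\qquad
  \varphi_n\le\varphi_{n-1}+\ip{\tilde g_n}{\tilde y_n-\tilde y_{n-1}}.
\]
Add the last two inequalities with weights $1-\rho^2$ and $\rho^2$. The result is
\[
  \varphi_n+\|\tilde m_n\|^2
  \le\rho^2\bigl(\varphi_{n-1}+\|\tilde m_{n-1}\|^2\bigr),\qquad n\ge1 .
\]
Initially $\varphi_0\le\frac12$ and
$\|\tilde m_0\|\le1+\rho/((1-\rho)(T-1))\le\frac32$. Hence
$\varphi_n\le4\rho^{2n}$ and $\|\tilde m_n\|\le2\rho^n$. For $n\ge1$ we get
$\|\tilde g_n\|\le4\rho^n$ and
$\|\tilde y_n\|\le\rho^2\|\tilde y_{n-1}\|+4\rho^n$. Since $\|\tilde y_0\|\le2$,
induction gives $\|\tilde y_n\|\le4\rho^n/(1-\rho)$. Both assertions follow from
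$x_n-x^\circ=\tilde y_n+\tilde g_n$ and
$\tilde f(x_n)=\varphi_n+\frac12\|\tilde g_n\|^2$.
\end{proof}

\subsection{Smooth convex functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any instance, $\|x_0-x^\circ\|\le\|x_0-x_\star\|\le1$. So
$\|g^\circ\|\le1/(T-1)$, and
\[
  f(x^\circ)-f_\star\le\ip{g^\circ}{x^\circ-x_\star}
  \le\|g^\circ\|-(T-1)\|g^\circ\|^2\le\frac1{4(T-1)}.
\]
Take $\rho=1-\zeta$, so that $T=\zeta^{-2}$ and $\rho^N\le1/N$.
Proposition~\ref{prop:upper} gives
\[
  \mathcal S_N(h)\le\frac1{4(T-1)}+\frac{8\sqrt T}{(T-1)N}+\frac{12}{N^2}
  =\frac{\zeta^2}4\Bigl(1+O\Bigl(\frac1{\log N}\Bigr)\Bigr).
\]

Conversely, let $h$ be any kernel with $\mathcal S_N(h)\le\epsilon$, where
$0<\epsilon\le\zeta^2$. Then $h$ is settled at $N$. Run it from $x_0=0$ on the
one-sided Huber function given by $\phi(y)=2\epsilon(1-y)_+$. Then
$0\le-g_n\le2\epsilon$ for all $n$, and $y_n\ge\frac12$ for $n\ge N$. For $n<N$,
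\eqref{eq:powers} gives $|y_n|\le4\log^2N$. Since $H(z_N)>0$, equation
\eqref{eq:y} yields
\[
  2\epsilon H(z_N)\ge(1-z_N)\sum_ny_nz_N^n
  \ge\frac{z_N^N}2-4(1-z_N^N)\log^2N=\frac12-o(1).
\]
Theorem~\ref{thm:gain} now gives $\epsilon\ge(\frac14-o(1))\zeta^2$, uniformly in
$h$.
\end{proof}

\subsection{Strongly convex functions}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Put $\mu=1/\kappa$ and translate so that $x_0=0$. A function $F$ is $1$-smooth and
$\mu$-strongly convex exactly when $F=(1-\mu)f+\frac\mu2\|\cdot\|^2$ with $f$
convex and $1$-smooth. Running a kernel $\hat h$ on $F$ produces the same iterates
as running $h$ on $f$, where
\[
  H-1=\frac{(1-\mu)(\hat H-1)}{1+\mu(\hat H-1)}.
\]
This correspondence is a bijection on kernels.

Suppose that $\hat h$ has the required guarantee from iteration $N$ on, and assume
without loss of generality that $N\ge3$. If $f$ has a minimizer of norm at most
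$1$, then so does $F$. Hence $\|x_n\|\le2$ for $n\ge N$, and $h$ is settled at $N$.

Now take $f(x)=-x$ on $\R$. Then $x_n=T_n-1$, and $F$ is minimized at $\kappa-1$.
So $T_n\ge(1-\varepsilon)\kappa$ for $n\ge N$. By \eqref{eq:powers},
$2(N+1)^2\ge(1-\varepsilon)\kappa$. In particular
$\log N\ge(\frac12-o(1))\log\kappa$. Moreover,
\[
  H(z_N)=(1-z_N)\sum_nT_nz_N^n
  \ge(1-o(1))(1-\varepsilon)\kappa-\frac{2N^2}{\log^3N}.
\]
Theorem~\ref{thm:gain} gives $(1-\varepsilon)\kappa\le(1+o(1))N^2/\log^2N$, which
proves the lower bound.

For the upper bound, scale so that the minimizer $x_\star$ of $F$ has norm $1$; the
case $x_\star=0$ is trivial. Fix $0<\varepsilon'<\varepsilon$ and run
\eqref{eq:tmm} on $f$ with $T-1=(1-\varepsilon')(\kappa-1)$. The equation
$(T-1)\nabla f(x^\circ)=-x^\circ$ says that $x^\circ=\prox_{tF}(0)$ with
$t=(1-\varepsilon')/(\mu\varepsilon')$. Therefore $\|x^\circ\|\le1$ and
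$\|x^\circ-x_\star\|\le1/(1+t\mu)=\varepsilon'$. By
Proposition~\ref{prop:upper}, $\|x_n-x_\star\|\le\varepsilon$ for all
\[
  n\ge\sqrt T\log\frac{8\sqrt T}{\varepsilon-\varepsilon'}
  =\Bigl(\frac12+o(1)\Bigr)\sqrt{(1-\varepsilon')\kappa}\,\log\kappa .
\]
Letting $\varepsilon'$ increase to $\varepsilon$ completes the proof.
\end{proof}

\end{document}
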